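\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=0.86in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\title{\bf Relative-Error Tests and Convex Lower Bounds\\
in Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adly and Le remove the stationarity floor of sharpness-aware minimization by
clipping its perturbation with the Lipschitz constant $L$ of the gradient.
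They also suggest a computable substitute: shorten the perturbation until
$$
 \norm{\nabla f(y_k)-\nabla f(x_k)}\leq\theta\norm{\nabla f(x_k)},
 \qquad 0<\theta<1.
$$
We show that the two rules have different worst-case rates on smooth convex
functions, for the stepsize $1/L$ and in unrestricted dimension.  From a
distance $R$ to a minimizer, clipping gives the objective gap $O(LR^2/T)$.
If the test is applied to the normalized method, and the full radius $\rho$
is tried first at every step, the worst-case gap has the order $\log T/T$.
For $\theta\leq1/3$ it is asymptotic to
$$
 \frac{L\theta^2\rho^2}{8(1+\theta)}\,\frac{\log T}{T},
$$
for every fixed $R>0$.  If the search instead keeps a nondecreasing estimate
of $L$, starting from $L_0\leq L$, the worst case over $\rho$ is at least of
order $LR^2\min\{T,L/L_0\}^{\sigma}/T$, where
$\sigma=1-(1+\theta^2)^{-1/2}$.  This order is exact for
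$\theta\leq1/\sqrt3$.  Both lower bounds come from one explicit trajectory
that passes the test at every step while moving away from a minimizer.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f:\R^d\to\R$ have an $L$-Lipschitz gradient.  For the problem
$$
 \min_{x\in\R^d}f(x),
$$
Sharpness-Aware Minimization (SAM) and its variants take steps of the form
\begin{equation}\label{eq:sam}
 y_k=x_k+t_k\nabla f(x_k),\qquad x_{k+1}=x_k-h\nabla f(y_k).
\end{equation}
The choice $t_k=\rho\norm{\nabla f(x_k)}^{-\alpha}$, with $\rho>0$ and
$0\leq\alpha\leq1$, contains the normalized method of Foret et
al.~\cite{Foret2021} ($\alpha=1$) and the unnormalized method
of~\cite{Andriushchenko2022} ($\alpha=0$).  Adly and Le~\cite{AdlyLe2026}
show that for $\alpha>0$ the gradient norm may settle at
$(L\rho)^{1/\alpha}$.  Their remedy is the \emph{clipped rule}
\begin{equation}\label{eq:clipped}
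 t_k=\min\bigl\{\rho\norm{\nabla f(x_k)}^{-\alpha},\ \theta/L\bigr\},
 \qquad 0<\theta<1.
\end{equation}
Their proof of an $O(T^{-1/2})$ stationarity bound uses \eqref{eq:clipped}
only through its consequence
\begin{equation}\label{eq:test}
 \norm{\nabla f(y_k)-\nabla f(x_k)}\leq\theta\norm{\nabla f(x_k)}.
\end{equation}
At the end of \cite[Section~4]{AdlyLe2026} they therefore propose to replace
$L$ in \eqref{eq:clipped} by an estimate that is raised until
\eqref{eq:test} holds, and they leave the analysis open.  We call this the
\emph{tested rule}.  It can retain the full perturbation in flat regions,
where \eqref{eq:clipped} would shorten it, and for $h\leq1/L$ it inherits
the nonconvex bound of the clipped rule.  We ask how far the guarantees of
the two rules improve when $f$ is convex.

The closest convex rates concern perturbations that are small compared with
the gradient.  Andriushchenko and Flammarion~\cite{Andriushchenko2022}
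obtain the rate $O(1/T)$ for the unnormalized method with small $\rho$.
Oikonomou and Loizou~\cite{Oikonomou2026} obtain it for the last iterate,
under generalized smoothness, when the perturbation is scaled by an upper
bound on the curvature.  They take \eqref{eq:test} as their design
principle, and they list the convex rate of \eqref{eq:clipped} as not
analyzed.  For a constant radius, Si and Yun~\cite{Si2023} bound the
gradients of convex functions using a stepsize that depends on the horizon.
Khanh et al.~\cite{Khanh2024} prove convergence results for diminishing
stepsizes and under relative errors.  Gradient methods with relative errors
also have their own worst-case theory; see
\cite{Vernimmen2025,Vasin2026}.  In that model the errors are chosen by an
adversary.  A lower bound for \eqref{eq:sam} must meet a further
requirement, since the erroneous gradient has to be the true gradient of the
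same function at the prescribed point $y_k$.

Our results concern convex functions, the stepsize $h=1/L$, and an initial
point within distance $R$ of a minimizer.
\begin{itemize}
 \item The clipped rule has objective gap at most
 $LR^2/(2(1-\theta^2)(T+1))$.  For fixed $\rho$ and $\alpha<1$, the tested
 rule also has the rate $O(1/T)$, with a constant that depends on $\rho$
 (Proposition~\ref{prop:clipped} and Theorem~\ref{thm:fixed}).

 \item For $\alpha=1$, this rate is lost if the search starts from the full
 radius at every step.  The worst-case gap has the order $\log T/T$, and
 the worst-case best gradient norm has the order $\sqrt{\log T}/T$.  For
 $\theta\leq1/3$ we find the exact leading constant of the gap.  It does
 not depend on $R$ (Theorem~\ref{thm:main-log}).

 \item If the estimate is nondecreasing and starts from $L_0\leq L$, the
 effect of a low initial value can last forever.  For $\alpha=1$ and the
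 worst radius, the gap exceeds $LR^2/T$ by a factor of order at least
 $\min\{T,L/L_0\}^\sigma$, with $\sigma=1-(1+\theta^2)^{-1/2}$.  For
 $\theta\leq1/\sqrt3$, a matching upper bound holds for all $\alpha$ and
 $\rho$ (Theorems~\ref{thm:uniform} and~\ref{thm:main-power}).
\end{itemize}
The functions in the lower bounds, and their dimensions, depend on $T$.  No
trial is rejected on them, so the loss does not come from the cost of the
search.

Section~\ref{sec2} defines the tested rule and collects one-step estimates.
Section~\ref{sec3} proves the upper bounds.  The example is constructed in
Section~\ref{sec4} and evaluated in Section~\ref{sec5}.  Section~\ref{sec6}
lists the cases that remain open.

\section{Setting and basic estimates}\label{sec2}

\noindent\textbf{Assumption 1.}
The function $f:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient.  It
has a minimizer $x^*$ with $\norm{x_0-x^*}\leq R$, where $R>0$.  The
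stepsize is $h=1/L$.

\medskip
A smaller stepsize is covered by all our upper bounds after replacing $L$ by
$1/h$.  We write
$$
 g_k=\nabla f(x_k),\quad q_k=\nabla f(y_k),\quad e_k=q_k-g_k,\quad
 s_k=\norm{g_k},\quad \delta_k=f(x_k)-f(x^*).
$$
If $g_k=0$, the sequence is kept constant from then on.  We also put
\begin{equation}\label{eq:constants}
 \mu=\sqrt{1+\theta^2},\qquad \kappa=\mu-1,\qquad
 \sigma=\frac\kappa\mu,\qquad
 \Gamma=\frac{\theta^2\rho^2}{2(1+\theta)}.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on
$\theta$ and may change from line to line.

The tested rule uses
\begin{equation}\label{eq:tested}
 t_k=\min\bigl\{\rho s_k^{-\alpha},\ \theta/\widehat L_k\bigr\},
\end{equation}
where $\widehat L_k$ is doubled until \eqref{eq:test} holds.  This happens
at the latest when $\widehat L_k\geq L$.  The first trial value is not
specified in \cite{AdlyLe2026}, and we treat two choices.
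\begin{itemize}
 \item The \emph{reset search} starts from $\theta s_k^\alpha/\rho$, so that
 the unclipped perturbation is tried first.
 \item The \emph{monotone search} starts from a number $L_0\in(0,L]$ when
 $k=0$, and from the last accepted value afterwards.  Thus
 $t_k\leq\theta/L_0$.
\end{itemize}
More generally, a run of \eqref{eq:sam} is \emph{admissible} if
$0\leq t_k\leq\rho s_k^{-\alpha}$ and \eqref{eq:test} holds at every step.
The clipped rule and both searches produce admissible runs.

\begin{remark}
We use the estimate only for the perturbation because the test does not
certify a stepsize.  Let $f'(x)=\max\{-1,\min\{1,Lx\}\}$ on $\R$, let
$L_0\leq L/2$, and let $x_0=1/(2L_0)$.  The monotone search with the
stepsize $1/\widehat L_k$ then has $e_k=0$ and $x_{k+1}=-x_k$ for every
$k$.
\end{remark}

In the proofs we assume $x^*=0$, $f(x^*)=0$ and $L=1$.  The last
normalization is obtained by replacing $f$, $\rho$ and $L_0$ by $f/L$,
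$\rho L^{1-\alpha}$ and $L_0/L$, which does not change the iterates.  We
then have, by \cite[Theorem~2.1.5]{Nesterov2018},
\begin{equation}\label{eq:convex}
 f(z)\geq f(x)+\inner{\nabla f(x)}{z-x}
 +\tfrac12\norm{\nabla f(z)-\nabla f(x)}^2\qquad(x,z\in\R^d).
\end{equation}
In particular,
$\inner{\nabla f(z)-\nabla f(x)}{z-x}\geq\norm{\nabla f(z)-\nabla f(x)}^2$.
We shall also use $s_k^2\leq2\delta_k$, $s_k\leq\norm{x_k}$ and
$\delta_0\leq R^2/2$.

\begin{lemma}[Descent and distance]\label{lem:basic}
Let Assumption~1 hold with the normalization above.  Every admissible run
satisfies $0\leq\inner{e_k}{g_k}\leq\theta s_k^2$ and
\begin{align}
 \delta_{k+1}&\leq\delta_k-\tfrac12(1-\theta^2)s_k^2,\label{eq:descent}\\
 \norm{x_{k+1}}^2&\leq\norm{x_k}^2-2\delta_k
      +2t_k\inner{e_k}{g_k}-\norm{e_k}^2.\label{eq:distance}
\end{align}
Moreover, for every $z\in\R^d$,
\begin{equation}\label{eq:distance-z}
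 \norm{x_{k+1}-z}^2\leq\norm{x_k-z}^2-2\bigl(\delta_k-f(z)\bigr)
      +2t_k\inner{e_k}{g_k}+4s_k^2.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\inner{e_k}{g_k}$ follow from the monotonicity of $\nabla f$
and from \eqref{eq:test}.  As in \cite[Lemma~1]{AdlyLe2026}, smoothness
gives
$$
 \delta_{k+1}\leq\delta_k-\inner{g_k}{q_k}+\tfrac12\norm{q_k}^2
 =\delta_k-\tfrac12\bigl(s_k^2-\norm{e_k}^2\bigr),
$$
and hence \eqref{eq:descent}.  Two applications of \eqref{eq:convex} give
$$
 \inner{q_k}{y_k-z}\geq f(y_k)-f(z)+\tfrac12\norm{q_k-\nabla f(z)}^2,
 \qquad f(y_k)\geq\delta_k+t_ks_k^2+\tfrac12\norm{e_k}^2.
$$
Since $\inner{q_k}{y_k-x_k}=t_ks_k^2+t_k\inner{e_k}{g_k}$, we obtain
$$
 \inner{q_k}{x_k-z}\geq\delta_k-f(z)-t_k\inner{e_k}{g_k}
 +\tfrac12\norm{e_k}^2+\tfrac12\norm{q_k-\nabla f(z)}^2.
$$
Now expand $\norm{x_k-z-q_k}^2$.  The choice $z=0$ gives
\eqref{eq:distance}, and the bound $\norm{q_k}\leq2s_k$ gives
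\eqref{eq:distance-z}.
\end{proof}

By \eqref{eq:descent}, the sequence $(\delta_k)$ is nonincreasing and
\begin{equation}\label{eq:sum}
 \sum_{k\geq n}s_k^2\leq\frac{2\delta_n}{1-\theta^2}\qquad(n\geq0).
\end{equation}
The next bound is our point of comparison.  It is of the same type as those
of \cite{Andriushchenko2022,Oikonomou2026}.

\begin{proposition}[The clipped rule]\label{prop:clipped}
Under Assumption~1, the rule \eqref{eq:clipped} satisfies, for all $\alpha$
and $\rho$,
$$
 \norm{x_{k+1}-x^*}\leq\norm{x_k-x^*}
 \quad\text{and}\quad
 \delta_T\leq\frac{LR^2}{2(1-\theta^2)(T+1)}.
$$
\end{proposition}

\begin{proof}
We have $2t_k\inner{e_k}{g_k}-\norm{e_k}^2\leq t_k^2s_k^2\leq
2\theta^2\delta_k$.  Thus \eqref{eq:distance} gives
$\norm{x_{k+1}}^2\leq\norm{x_k}^2-2(1-\theta^2)\delta_k$.  Sum over
$0\leq k\leq T$.
\end{proof}

Inequality \eqref{eq:descent} loses a constant factor when consecutive
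gradients are close.  The sharp upper bounds use the following refinement.

\begin{lemma}[Corrected descent]\label{lem:corrected}
In the setting of Lemma~\ref{lem:basic}, let $A\geq1$ and $\beta>0$.  Put
$V_k=\delta_k+A\beta s_k^2/2$ and $p_k=g_k-g_{k+1}$.  Then
\begin{equation}\label{eq:corrected}
 V_k-V_{k+1}\geq\inner{g_k}{q_k}-A\inner{p_k}{q_k-\beta g_k}
 +\frac{A(2-\beta)-1}{2}\norm{p_k}^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:convex},
$\delta_k-\delta_{k+1}\geq\inner{g_k-p_k}{q_k}+\norm{p_k}^2/2$ and
$\inner{p_k}{q_k}\geq\norm{p_k}^2$.  Therefore
$$
 \delta_k-\delta_{k+1}\geq\inner{g_k}{q_k}-A\inner{p_k}{q_k}
 +\bigl(A-\tfrac12\bigr)\norm{p_k}^2.
$$
Add $A\beta/2$ times the identity
$s_k^2-s_{k+1}^2=2\inner{p_k}{g_k}-\norm{p_k}^2$.
\end{proof}

\section{The tested rule and its upper bounds}\label{sec3}

The test controls $e_k$ but not $t_k$.  Hence the term
$2t_k\inner{e_k}{g_k}$ in \eqref{eq:distance} may exceed $2\delta_k$, and
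the distance to $x^*$ may increase.  We bound this increase by the progress
made in the objective.

\begin{theorem}[A fixed parameter $\rho$]\label{thm:fixed}
Let Assumption~1 hold, $0<\theta<1$ and $T\geq1$.  If $\alpha=1$, every
admissible run satisfies
\begin{equation}\label{eq:log-upper}
 \delta_T\leq\frac LT\left(R^2+\frac{8\theta^2\rho^2}{1-\theta^2}\log T\right).
\end{equation}
If $0\leq\alpha<1$ and $p=\alpha/(2-\alpha)$, every admissible run satisfies
\begin{equation}\label{eq:alpha-upper}
 \delta_T\leq\frac LT\left(R^2+
 \frac{2(2\theta\rho)^{1+p}\,\delta_0^{1-p}}{(1-\theta^2)(1-p)}\right).
\end{equation}
\end{theorem}

\begin{proof}
Put $p=\alpha/(2-\alpha)$ in both cases.  Since $(1-\alpha)(1+p)=1-p$, both
statements are preserved by the normalization $L=1$.  We may assume
$\delta_T>0$.  The inequality $u\leq1+u^{1+p}$ for $u\geq0$ gives, for
$k<T$,
$$
 2t_k\inner{e_k}{g_k}\leq2\theta\rho s_k^{2-\alpha}
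 \leq\delta_k+(2\theta\rho)^{1+p}s_k^2\delta_k^{-p}.
$$
Insert this in \eqref{eq:distance}, bound $s_k^2$ by \eqref{eq:descent}, and
sum.  The result is
$$
 T\delta_T\leq R^2+\frac{2(2\theta\rho)^{1+p}}{1-\theta^2}
 \int_{\delta_T}^{\delta_0}u^{-p}\,du.
$$
This proves \eqref{eq:alpha-upper}.  For $p=1$, either $\delta_T\leq R^2/T$
or $\delta_0/\delta_T\leq T$, and \eqref{eq:log-upper} holds in both cases.
\end{proof}

\subsection{The leading constant at the normalized endpoint}

\begin{theorem}\label{thm:constant}
Let Assumption~1 hold, $\alpha=1$ and $0<\theta\leq1/3$.  Fix $L$, $R$ and
$\rho$.  As $T\to\infty$, uniformly over dimensions, functions and
admissible runs,
$$
 \delta_T\leq(1+o(1))\,\frac{L\Gamma\log T}{4T}.
$$
\end{theorem}

\begin{proof}
We may assume $\delta_T\geq R^2/T$.

\emph{Step 1: the distance.}
Write $\inner{e_k}{g_k}=b_ks_k^2$, with $0\leq b_k\leq\theta$.  Apply
Lemma~\ref{lem:corrected} with $A=3$ and $\beta=1+\theta$, and minimize its
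right-hand side over $p_k$.  We have
$\norm{e_k-\theta g_k}^2\leq2\theta(\theta-b_k)s_k^2$ and
$9\theta^2\leq2-3\theta$.  Hence
$$
 V_k-V_{k+1}
 \geq\left(1+b_k-\frac{9\theta(\theta-b_k)}{2-3\theta}\right)s_k^2
 \geq\frac{1+\theta}{\theta}\,b_ks_k^2
 \geq\frac{1+\theta}{\theta^2}\,b_k^2s_k^2.
$$
Since $V_k\leq\delta_k+2s_k^2$, inequality \eqref{eq:distance} gives, for
$k<T$,
$$
 \norm{x_{k+1}}^2-\norm{x_k}^2
 \leq2\rho b_ks_k-2V_k+4s_k^2
 \leq\frac{\rho^2b_k^2s_k^2}{2V_k}+4s_k^2
 \leq\Gamma\log\frac{V_k}{V_{k+1}}+4s_k^2.
$$
Here $V_0\leq3R^2$, and $V_n\geq R^2/T$ for $n\leq T$.  With \eqref{eq:sum}
we conclude that
\begin{equation}\label{eq:distance-log}
 \norm{x_n}^2\leq\Gamma\log(3T)+6R^2\qquad(n\leq T).
\end{equation}

\emph{Step 2: the last iterate.}
We use the moving comparison point of Zamani and
Glineur~\cite{Zamani2023}.  Fix $\eta\in(0,1)$, put $n=\lceil\eta T\rceil$,
and let
$$
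 \pi_k=\left(\frac{T+1}{T+n-k}\right)^{1/2},\qquad
 W_k=\sum_{i=k}^T\pi_i,\qquad
 z_k=\frac1{\pi_k}\sum_{i=n}^k(\pi_i-\pi_{i-1})x_i
$$
for $n-1\leq k\leq T$.  Thus $\pi_{n-1}=1$ and $z_{n-1}=0$.  For $k\geq n$,
the point $z_k$ is a convex combination of $0,x_n,\ldots,x_k$, and
$$
 \pi_k(x_k-z_k)=\pi_{k-1}(x_k-z_{k-1}),\qquad
 \pi_kf(z_k)\leq\sum_{i=n}^k(\pi_i-\pi_{i-1})\delta_i.
$$
Multiply \eqref{eq:distance-z} with $z=z_k$ by $\pi_k^2$ and sum.  The
distances telescope, and we get
\begin{equation}\label{eq:weighted}
 2\sum_{k=n}^T\bigl[\pi_k^2-(\pi_k-\pi_{k-1})W_k\bigr]\delta_k
 \leq\norm{x_n}^2+\sum_{k=n}^T\pi_k^2\bigl(2\theta\rho s_k+4s_k^2\bigr).
\end{equation}
As a function of a real variable $k$, the weight $\pi_k$ is increasing and
convex.  Therefore
$$
 \pi_k-\pi_{k-1}\leq\frac{\sqrt{T+1}}{2(T+n-k)^{3/2}},\qquad
 W_k\leq2\sqrt{(T+1)(T+n-k)},
$$
and the brackets in \eqref{eq:weighted} are nonnegative.  Their sum is
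$$
 \sum_{k=n}^T\bigl[\pi_k^2-\pi_k(\pi_k-1)\bigr]=W_n
 \geq2\sqrt{T+1}\,\bigl(\sqrt{T+1}-\sqrt n\bigr)
 =\bigl(2-2\sqrt\eta+o(1)\bigr)T.
$$
By \eqref{eq:sum} and \eqref{eq:log-upper},
$\sum_{k\geq n}s_k^2=O(\log T/T)$.  Since $\pi_k^2\leq2/\eta$, the
Cauchy--Schwarz inequality shows that the last sum in \eqref{eq:weighted} is
$O(\sqrt{\log T})$.  Using $\delta_k\geq\delta_T$ and
\eqref{eq:distance-log}, we obtain
$$
 \bigl(4-4\sqrt\eta+o(1)\bigr)T\delta_T\leq\Gamma\log T+O(\sqrt{\log T}).
$$
The implied constants depend only on $\eta$, $\theta$, $\rho$ and $R$, and
$\eta$ can be taken arbitrarily small.
\end{proof}

\subsection{A bound independent of the radius}

The bound of Proposition~\ref{prop:clipped} does not involve $\alpha$ or
$\rho$.  To state its counterpart for the tested rule, put
\begin{equation}\label{eq:J}
 J=\begin{cases}
 T&\text{for the reset search},\\
 \min\{T,L/L_0\}&\text{for the monotone search}.
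 \end{cases}
\end{equation}

\begin{theorem}\label{thm:uniform}
Let Assumption~1 hold and $0<\theta\leq1/\sqrt3$.  For both searches, all
$\alpha\in[0,1]$, all $\rho>0$ and all $T\geq1$,
$$
 \delta_T\leq C\,\frac{LR^2J^\sigma}{T}.
$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:corrected} with $\beta=\mu$ and $A=2/(2-\mu)$, so that
the last coefficient in \eqref{eq:corrected} is $1/2$.  Put
$\omega=\mu\kappa A$.  The inequality $\omega^2\leq\mu\kappa$ is equivalent
to $3\mu^2\leq4$, which is our assumption on $\theta$.  It also gives
$\omega\leq1/2$.  Since $\inner{e_k}{g_k}\geq0$,
$$
 \norm{q_k-\mu g_k}^2=\norm{e_k-\kappa g_k}^2
 \leq(\theta^2+\kappa^2)s_k^2=2\mu\kappa s_k^2
 \leq2\mu\kappa\inner{g_k}{q_k}.
$$
Multiplying \eqref{eq:corrected} by $2\mu\kappa$, we find
\begin{equation}\label{eq:u-bound}
 \norm{u_k}^2\leq2\mu\kappa(V_k-V_{k+1}),
 \qquad u_k:=q_k-\mu g_k-\omega p_k.
\end{equation}
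In particular, $(V_k)$ is nonincreasing.

Let $X_k=x_k-\omega g_k$.  Then
$\norm{x_k}/2\leq\norm{X_k}\leq2\norm{x_k}$ and
$X_{k+1}=X_k-\mu g_k-u_k$.  Also $\norm{X_{k+1}-X_k}\leq3s_k$, because
$\norm{p_k}\leq\norm{q_k}\leq2s_k$.  By \eqref{eq:convex},
$\inner{g_k}{X_k}\geq\delta_k+(1/2-\omega)s_k^2\geq V_k-Cs_k^2$.  As long as
$V_k>0$, it follows from \eqref{eq:u-bound} that
\begin{align*}
 \norm{X_{k+1}}^2
 &\leq\norm{X_k}^2-2\mu V_k+2\norm{u_k}\norm{X_k}+Cs_k^2\\
 &\leq\left(1+\frac{\norm{u_k}^2}{2\mu V_k}\right)\norm{X_k}^2+Cs_k^2
 \leq\left(1+\kappa\Bigl(1-\frac{V_{k+1}}{V_k}\Bigr)\right)\norm{X_k}^2
 +Cs_k^2.
\end{align*}
For $0\leq u\leq1$ we have $u^\kappa\leq1-\kappa(1-u)$.  Hence
$\norm{X_{k+1}}^2V_{k+1}^\kappa\leq\norm{X_k}^2V_k^\kappa+Cs_k^2V_0^\kappa$,
and \eqref{eq:sum} yields
\begin{equation}\label{eq:distance-power}
 \norm{x_k}^2\delta_k^\kappa\leq CR^{2\mu}\qquad(k\geq0).
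\end{equation}
By convexity, $\delta_k\leq s_k\norm{x_k}$.  Thus \eqref{eq:descent} gives
$\delta_k-\delta_{k+1}\geq cR^{-2\mu}\delta_k^{1+\mu}$, and so
$\delta_{k+1}^{-\mu}-\delta_k^{-\mu}\geq cR^{-2\mu}$ whenever
$\delta_{k+1}>0$.  Consequently,
\begin{equation}\label{eq:power-upper}
 \delta_T\leq CR^2T^{-1/\mu}=CR^2T^\sigma/T.
\end{equation}

It remains to prove $\delta_T\leq CR^2L_0^{-\sigma}/T$ for the monotone
search.  Let $n$ be the first index with $\delta_n\leq R^2L_0^{1/\mu}$.  By
\eqref{eq:power-upper}, $n\leq C/L_0$, so \eqref{eq:power-upper} settles the
case $T<2n$.  We have $\norm{x_n}^2\leq CR^2L_0^{-\sigma}$.  This is clear
for $n=0$, and otherwise it follows from $\norm{x_n}\leq3\norm{x_{n-1}}$ and
\eqref{eq:distance-power} at $n-1$.  For $T\geq2n$, summing
\eqref{eq:distance} over $n\leq k\leq T$ gives
$$
 T\delta_T\leq\norm{x_n}^2+\frac{2\theta^2}{L_0}\sum_{k\geq n}s_k^2
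 \leq\norm{x_n}^2+\frac{C\delta_n}{L_0}\leq CR^2L_0^{-\sigma}.
$$
This completes the proof.
\end{proof}

\section{An expanding trajectory that passes the test}\label{sec4}

In this section $L=\alpha=1$, while $\theta\in(0,1)$ and $\rho,R>0$ are
arbitrary.  For a compact convex set $K$ containing $0$, let
\begin{equation}\label{eq:fK}
 f_K(x)=\max_{g\in K}\Bigl(\inner gx-\tfrac12\norm g^2\Bigr).
\end{equation}
This function is convex and satisfies $f_K\geq f_K(0)=0$.  Its gradient is
the projection onto $K$, which is $1$-Lipschitz.  In particular,
\begin{equation}\label{eq:normal}
 \nabla f_K(g+z)=g
 \quad\text{whenever $g$ maximizes $\inner z\cdot$ over $K$.}
\end{equation}
Smoothed maxima of linear functions, and the use of a new coordinate at each
step, are classical in lower bounds \cite{Guzman2015,Nesterov2018}.  Here we
first construct vectors $x_k,g_k,q_k$ in $\ell^2$.  We then show that their
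convex hull makes $g_k$ and $q_k$ the gradients at $x_k$ and $y_k$.  Each
step takes place in a plane, which is afterwards turned about the new
iterate.

\subsection{The recursion}

Put $a=\sqrt{\sigma/2}$.  Since $\sigma\leq\kappa\leq\theta^2/2$, we have
$a\leq\theta/2$.  The function
\begin{equation}\label{eq:M}
 M(r)=\left(\frac1{ar}+\frac2{\theta\rho}\right)^{-1}
 \leq\frac{\theta\rho r}{2(r+\rho)}\leq\frac12\min\{r,\rho\}
\end{equation}
is increasing on $(0,\infty)$.  We write
$$
 R_k=\norm{x_k},\quad s_k=\norm{g_k},\quad D_k=\inner{x_k}{g_k},\quad
 m_k=M(R_k),\quad t_k=\rho/s_k,
$$
and we maintain the conditions
\begin{equation}\label{eq:invariant}
 D_k=m_ks_k,\qquad 0<s_k\leq m_k/4.
\end{equation}
Start with any $x_0,g_0$ such that $R_0=R$, $s_0=m_0/4$ and $D_0=m_0s_0$.
Since $0<m_k<R_k$, the vectors $x_k$ and $g_k$ span a plane $\Pi_k$.  Let
$P_k$ be the orthogonal projection onto $\Pi_k$, and let
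$H_k=\Pi_0+\cdots+\Pi_k$.

\paragraph{The step.}
Put $v_k=x_k+(t_k-1)g_k$.  We have $t_k>1$, $D_k>0$ and
$\inner{v_k}{g_k}/s_k=m_k+\rho-s_k\geq\rho$.  Hence
$$
 \max\{R_k,\rho\}\leq\norm{v_k}\leq R_k+\rho.
$$
Let $v_k^\perp$ be the unit vector of $\Pi_k$ that is orthogonal to $v_k$
and has a positive inner product with $g_k$.  The pairs $(v_k,g_k)$ and
$(x_k,g_k)$ span parallelograms of equal area, so
$\inner{v_k^\perp}{g_k}=s_k(R_k^2-m_k^2)^{1/2}/\norm{v_k}$.  With
$\eta_k=\theta s_k/\norm{v_k}\leq s_k/R_k\leq1/8$, define
$$
 e_k=\theta s_k\left(\eta_k\frac{v_k}{\norm{v_k}}
       +\sqrt{1-\eta_k^2}\;v_k^\perp\right),\qquad
 q_k=g_k+e_k,\qquad x_{k+1}=x_k-q_k.
$$
Put $y_k=x_k+t_kg_k$ and $w_k=y_k-q_k=v_k-e_k=x_{k+1}+t_kg_k$.  By
construction,
\begin{equation}\label{eq:e}
 \norm{e_k}=\theta s_k,\qquad \inner{e_k}{v_k}=\theta^2s_k^2,\qquad
 \inner{e_k}{w_k}=0.
\end{equation}
The number $b_k=\inner{e_k}{g_k}/s_k^2$ satisfies
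\begin{equation}\label{eq:b}
 \theta\sqrt{1-\frac{s_k^2}{R_k^2}}\;
 \frac{\sqrt{R_k^2-m_k^2}}{R_k+\rho}
 \leq b_k\leq\min\left\{\theta,\frac{2R_k}{\rho}\right\}.
\end{equation}
By \eqref{eq:M} and \eqref{eq:invariant}, the lower bound implies
\begin{equation}\label{eq:b-m}
 \rho b_k\geq\sqrt{\tfrac{63}{64}}\,\sqrt3\,m_k\geq\tfrac32m_k.
\end{equation}
From \eqref{eq:e} we get
$\inner{e_k}{x_k}=(\theta^2+b_k)s_k^2-\rho b_ks_k$.  With
$D_{k+1}:=\inner{x_{k+1}}{g_k}$, it follows that
\begin{align}
 \inner{q_k}{x_k}&=s_k\bigl(m_k-\rho b_k+(\theta^2+b_k)s_k\bigr)\leq0,
   \label{eq:outward}\\
 R_{k+1}^2&=R_k^2+2s_k(\rho b_k-m_k)+(1-\theta^2)s_k^2\geq R_k^2+D_k,
   \label{eq:R-rec}\\
 D_{k+1}&=D_k-(1+b_k)s_k^2\in[D_k/2,D_k).\label{eq:D-rec}
\end{align}
Also $R_{k+1}\leq R_k+2s_k\leq2R_k$.  Set $s_{k+1}=D_{k+1}/m_{k+1}$.  Since
$m_k\leq m_{k+1}<R_{k+1}$,
\begin{equation}\label{eq:s-rec}
 \frac{D_{k+1}}{R_{k+1}}<s_{k+1}
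 \leq s_k\left(1-(1+b_k)\frac{s_k}{m_k}\right)<s_k.
\end{equation}
Taking reciprocals and using \eqref{eq:b-m}, we obtain
\begin{equation}\label{eq:t-rec}
 t_{k+1}-t_k\geq\frac{\rho(1+b_k)}{m_k}\geq1+\frac{\rho}{m_{k+1}}.
\end{equation}

\paragraph{The turn.}
Let $g_k^\perp=g_k-D_{k+1}R_{k+1}^{-2}x_{k+1}$ be the component of $g_k$
orthogonal to $x_{k+1}$.  For a number
$\hat s\in(D_{k+1}/R_{k+1},s_k)$, define $\gamma\in(0,1)$ by
$\hat s^2=D_{k+1}^2/R_{k+1}^2+\gamma\norm{g_k^\perp}^2$.  Choose a unit
vector $\nu\perp H_k$.  We call
$$
 \hat g=\frac{D_{k+1}}{R_{k+1}^2}\,x_{k+1}+\gamma g_k^\perp
 +\sqrt{\gamma(1-\gamma)}\,\norm{g_k^\perp}\,\nu
$$
a \emph{turn of $g_k$ of length $\hat s$}.  Direct computation gives
$\norm{\hat g}=\hat s$ and $\inner{x_{k+1}}{\hat g}=D_{k+1}$, and shows that
$g_k-\hat g$ is orthogonal to $x_{k+1}$ and $\hat g$.  A vector of $H_k$
that is orthogonal to $\Pi_k$ is also orthogonal to these two vectors.
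Therefore the orthogonal projection $\hat P$ onto their span satisfies
\begin{equation}\label{eq:turn}
 \hat Pg_k=\hat g,\qquad \hat Pz=\hat PP_kz,\qquad
 \inner z{g_k-\hat g}=(1-\gamma)\inner z{g_k^\perp}\qquad(z\in H_k).
\end{equation}
We let $g_{k+1}$ be a turn of $g_k$ of length $s_{k+1}$.  This is possible
by \eqref{eq:s-rec}, and \eqref{eq:invariant} then holds at $k+1$.

\subsection{Realization by a convex function}

Write $\cone(u,v)$ for the set of nonnegative combinations of $u$ and $v$,
and put
$$
 N_k=\cone(x_{k+1},w_k),\qquad
 \lambda_k=\frac{\inner{g_k}{w_k}}{\inner{x_{k+1}}{w_k}}
 =\frac{D_{k+1}+\rho s_k}{R_{k+1}^2+\rho D_{k+1}/s_k}.
$$

\begin{lemma}[Supporting directions]\label{lem:cones}
For every $k\geq0$, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item $x_k-g_k\in N_k$, and $P_iN_k\subset N_i$ for all $i\geq k$.
 \item If $z\in N_k$, then $\inner z{g_k}\geq0$ and
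 $\inner z{q_i}\leq\inner z{g_i}\leq\inner z{g_k}$ for all $i\geq0$.
 \item Let $\hat g$ be a turn of $g_k$, and let $z$ belong to the span of
 $x_{k+1}$ and $\hat g$.  If
 $0\leq\inner z{\hat g}\leq\lambda_k\inner z{x_{k+1}}$, then
 $\inner z{q_i}\leq\inner z{g_i}=\inner z{\hat g}$ for all $i\leq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:e}, \eqref{eq:b-m} and \eqref{eq:outward},
\begin{equation}\label{eq:signs}
 \inner{e_k}{g_k}>0,\qquad \inner{e_k}{x_k}<0,\qquad
 \inner{e_k}{x_{k+1}}=-t_k\inner{e_k}{g_k}<0,\qquad
 \inner{e_k}{g_k^\perp}>0.
\end{equation}
The vectors $x_{k+1},w_k$ form a basis of $\Pi_k$, with
$x_{k+1}\perp g_k^\perp$, $w_k\perp e_k$ and $\inner{w_k}{g_k^\perp}>0$.
Hence
\begin{equation}\label{eq:N}
 N_k=\bigl\{z\in\Pi_k:\ \inner z{g_k^\perp}\geq0\geq\inner z{e_k}\bigr\}.
\end{equation}
By \eqref{eq:signs}, this set contains $x_k-g_k=x_{k+1}+e_k$.

\emph{Later indices.}
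Let $i=k+1$.  By \eqref{eq:turn}, $P_iN_k=\cone(x_i,x_i+t_kg_i)$.  Consider
$x_i+ug_i$ with $0\leq u\leq t_k$.  Its inner product with $g_i^\perp$ is
positive, because $x_i=x_{i+1}+g_i+e_i$.  By \eqref{eq:e}, \eqref{eq:t-rec}
and \eqref{eq:b-m},
$$
 \inner{x_i+ug_i}{e_i}=s_i^2\bigl(\theta^2-(t_i-1-u)b_i\bigr)
 \leq s_i^2\bigl(\theta^2-\rho b_i/m_i\bigr)<0.
$$
Thus $P_{k+1}N_k\subset N_{k+1}$, and the second identity in
\eqref{eq:turn} gives (a) by induction.  For $z\in N_k$ and $i\geq k$, it
now follows from \eqref{eq:N} and \eqref{eq:turn} that $\inner z{e_i}\leq0$
and $\inner z{g_{i+1}}\leq\inner z{g_i}$.  This proves the comparisons in
(b) for $i\geq k$.

\emph{Earlier indices.}
Let $Q_k=\{z\in\Pi_k:\inner z{g_k}\geq0\geq\inner z{e_k}\}$.  Both
generators of $N_k$ belong to $Q_k$.  The rest of (b) therefore follows from
the statement
$$
 (\mathrm S_k)\qquad
 \inner z{q_i}\leq\inner z{g_i}=\inner z{g_k}
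 \quad\text{for all $z\in Q_k$ and $i\leq k$}.
$$
Statement $(\mathrm S_0)$ holds by definition.  We show that
$(\mathrm S_k)$ implies (c) at index $k$, and that the latter implies
$(\mathrm S_{k+1})$.

The nonzero vectors $e_k$ and $g_k-\lambda_kx_{k+1}$ lie in $\Pi_k$ and are
orthogonal to $w_k$.  Their inner product is positive by \eqref{eq:signs},
so each is a positive multiple of the other.  Let $z$ be as in (c).  By
\eqref{eq:turn}, $\inner z{g_k}=\inner z{\hat g}$, and so the hypothesis of
(c) says that $P_kz\in Q_k$.  Again by \eqref{eq:turn},
$\inner z\xi=\inner{P_kz}\xi$ for every $\xi\in H_k$.  Applying
$(\mathrm S_k)$ to $P_kz$ proves (c).

By the same argument, $e_{k+1}$ is a positive multiple of
$g_{k+1}-\lambda'x_{k+1}$, where
$$
 \lambda'=\frac{\inner{g_{k+1}}{w_{k+1}}}{\inner{x_{k+1}}{w_{k+1}}}
 =\frac{D_{k+2}+\rho s_{k+1}}
 {R_{k+1}^2+\rho D_{k+1}/s_{k+1}-\inner{q_{k+1}}{x_{k+1}}}.
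$$
Relations \eqref{eq:outward}, \eqref{eq:D-rec} and \eqref{eq:s-rec} give
$0<\lambda'\leq\lambda_k$.  Every $z\in Q_{k+1}$ thus satisfies
$$
 0\leq\inner z{g_{k+1}}\leq\lambda'\inner z{x_{k+1}}
 \leq\lambda_k\inner z{x_{k+1}}.
$$
Part (c) with $\hat g=g_{k+1}$ gives $(\mathrm S_{k+1})$ for $i\leq k$.  The
case $i=k+1$ follows from the definition of $Q_{k+1}$.
\end{proof}

We now stop the expansion after $n$ steps and add two phases with constant
gradient.  The first, which may be empty, lowers the objective to a chosen
level.  The second is a slow radial return, as on the Huber function that is
extremal for gradient descent \cite{Drori2014}.

\begin{proposition}[The example]\label{prop:example}
Let $n,T\geq1$ and $j\geq0$ be integers, and let $\hat g$ be a turn of
$g_{n-1}$ of length $\hat s$.  Put $\hat x=x_n-j\hat g$ and
$\hat D=\inner{\hat x}{\hat g}=D_n-j\hat s^2$.  Suppose that
$$
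 \hat D>0\qquad\text{and}\qquad
 \tau:=\norm{\hat x}^2/\hat D\geq2T+1.
$$
There is a function $f$ on a space of dimension $n+2$, satisfying
Assumption~1 with $L=1$, which has the following property.  Run
\eqref{eq:sam} from $x_0$, with perturbation length $\rho$ at the steps
$k<n$ and any lengths in $[0,\rho]$ afterwards.  Then \eqref{eq:test} holds
for all $k\leq T$, and
$$
 \delta_T\geq\frac{\hat D}2,\qquad
 \min_{0\leq k\leq T}\norm{\nabla f(x_k)}\geq\frac{\hat D}{\norm{\hat x}}.
$$
\end{proposition}

\begin{proof}
Let $\bar g=\hat x/\tau$, which is the projection of $\hat g$ onto the line
through $\hat x$.  On the span of $H_{n-1}$ and $\hat g$, take $f=f_K$ with
$$
 K=\conv\bigl(\{0,\hat g,\bar g\}\cup\{g_i,q_i:\ i<n\}\bigr).
$$
Let $\hat P$ be the projection onto the span of $x_n$ and $\hat g$.  The
vector $\hat g-\bar g$ is orthogonal to $\hat x$ and has a nonnegative inner
product with $\hat g$.  Hence
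\begin{equation}\label{eq:bar}
 \inner z{\bar g}\leq\inner z{\hat g}
 \qquad\text{whenever }\hat Pz\in\cone(\hat x,\hat g).
\end{equation}

\emph{The expansion.}
Let $k<n$ and $z\in N_k$.  By Lemma~\ref{lem:cones}(a),
$P_{n-1}z\in N_{n-1}$.  Thus \eqref{eq:turn} and \eqref{eq:N} give
$\inner z{\hat g}\leq\inner z{g_{n-1}}$ and
$\hat Pz\in\cone(x_n,\hat g)\subset\cone(\hat x,\hat g)$.  Together with
\eqref{eq:bar} and Lemma~\ref{lem:cones}(b), this shows that $g_k$ maximizes
$\inner z\cdot$ over $K$.  For $z=w_k$, the vector $q_k$ is also a
maximizer, by \eqref{eq:e}.  Applying \eqref{eq:normal} to $z=x_k-g_k$ and
to $z=w_k$, we get
$$
 \nabla f(x_k)=g_k,\qquad\nabla f(y_k)=q_k\qquad(k<n).
$$
So the run follows the recursion up to $x_n$, with equality in
\eqref{eq:test}.

\emph{The first phase.}
Let $z=x_n+u\hat g$ with $-j\leq u\leq\rho/\hat s$.  Then
$\inner z{\hat g}\geq\hat D>0$.  Since $D_n<R_n\hat s$, the ratio
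$$
 \frac{\inner z{x_n}}{\inner z{\hat g}}=\frac{R_n^2+uD_n}{D_n+u\hat s^2}
$$
decreases in $u$.  At $u=\rho/\hat s$ it is at least $1/\lambda_{n-1}$,
because $\hat s<s_{n-1}$.  By Lemma~\ref{lem:cones}(c) and \eqref{eq:bar},
$\hat g$ maximizes $\inner z\cdot$ over $K$.  Hence $\nabla f=\hat g$ at all
points $x_n-i\hat g+r\hat g/\hat s$ with $0\leq i\leq j-1$ and
$0\leq r\leq\rho$.  The next $j$ steps have zero error and end at $\hat x$.

\emph{The second phase.}
The case $u=-j$ shows that the maximum of $\inner{\hat x}\cdot$ over $K$ is
$\hat D=\inner{\hat x}{\bar g}$.  Therefore
$$
 \nabla f(u\bar g)=\bar g,\qquad
 f(u\bar g)=\bigl(u-\tfrac12\bigr)\norm{\bar g}^2\qquad(u\geq1).
$$
Starting from $\hat x=\tau\bar g$, the next $T$ steps have zero error, and
$$
 \delta_{n+j+T}=\bigl(\tau-T-\tfrac12\bigr)\norm{\bar g}^2
 \geq\tfrac12\tau\norm{\bar g}^2=\hat D/2.
$$
All these steps satisfy \eqref{eq:test}, so $\delta_T\geq\delta_{n+j+T}$ by
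\eqref{eq:descent}.  Finally, the gradient norms along the run are
$s_0>\cdots>s_{n-1}$, then $\hat s$ if $j\geq1$, and then $\norm{\bar g}$.
The smallest is $\norm{\bar g}=\hat D/\norm{\hat x}$.
\end{proof}

\section{Worst-case behavior of the tested rule}\label{sec5}

For a given search and given parameters, let
$$
 E_T=\sup\delta_T,\qquad
 G_T=\sup\min_{0\leq k\leq T}\norm{\nabla f(x_k)},
$$
where the suprema are taken over all dimensions and all pairs $(f,x_0)$
satisfying Assumption~1 with given $L$ and $R$.

\subsection{A fixed radius}

\begin{theorem}[A logarithmic loss]\label{thm:main-log}
Consider the reset search with $\alpha=1$.  Fix $L,R,\rho>0$ and
$0<\theta<1$.  As $T\to\infty$,
$$
 E_T=\Theta\!\left(\frac{\log T}T\right),\qquad
 G_T=\Theta\!\left(\frac{\sqrt{\log T}}T\right),
$$
and
\begin{equation}\label{eq:main-constant}
 \liminf_{T\to\infty}\frac{T\,E_T}{\log T}
 \geq\frac{L\theta^2\rho^2}{8(1+\theta)}.
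\end{equation}
If $\theta\leq1/3$, the limit exists and equals the right-hand side.
\end{theorem}

\begin{proof}
The upper bounds for $E_T$ are Theorems~\ref{thm:fixed}
and~\ref{thm:constant}.  The upper bound for $G_T$ follows from
\eqref{eq:log-upper} and \eqref{eq:sum} with $n=\lceil T/2\rceil$.

For the lower bounds, consider the recursion of Section~\ref{sec4}.  By
\eqref{eq:invariant} and \eqref{eq:D-rec},
\begin{equation}\label{eq:reciprocal}
 \frac1{D_{k+1}}-\frac1{D_k}=\frac{1+b_k}{m_k^2}\,\frac{D_k}{D_{k+1}}.
\end{equation}
The right-hand side lies between $4/(\theta\rho)^2$ and $4/m_0^2$.  Hence
$D_k$ has the order $1/k$, and \eqref{eq:R-rec} gives $R_k\to\infty$.  It
follows that $m_k\to\theta\rho/2$, $s_k\to0$ and $D_k/D_{k+1}\to1$.  By
\eqref{eq:b}, $b_k\to\theta$.  Now \eqref{eq:reciprocal} gives
$kD_k\to\Gamma/2$, and \eqref{eq:R-rec} gives
$R_{k+1}^2-R_k^2\sim2D_k$.  Thus
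\begin{equation}\label{eq:growth}
 R_k^2\sim\Gamma\log k,\qquad \tau_k:=R_k^2/D_k\sim2k\log k.
\end{equation}

Let $n\geq1$ be the first index with $\tau_n\geq2T+1$.  By
\eqref{eq:growth}, $\tau_n\sim2T$ and $\log n\sim\log T$.  Apply
Proposition~\ref{prop:example} with $\hat g=g_n$ and $j=0$.  On the
resulting function, the reset search accepts the length $\rho$ at every step
$k\leq T$.  Therefore
$$
 E_T\geq\frac{R_n^2}{2\tau_n}\sim\frac{\Gamma\log T}{4T},\qquad
 G_T\geq\frac{R_n}{\tau_n}\sim\frac{\sqrt{\Gamma\log T}}{2T}.
$$
Since $\Gamma/4=\theta^2\rho^2/(8(1+\theta))$, this proves
\eqref{eq:main-constant}.
\end{proof}

The example has dimension $O(T/\log T)$, and its trajectory is that of
unmodified normalized SAM.  The lower bounds therefore apply to every
safeguard that leaves a SAM step unchanged when it satisfies
\eqref{eq:test}.  One such safeguard is \eqref{eq:tested} with the local
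estimate $\widehat L_k=\norm{\nabla f(x_k+\rho g_k/s_k)-g_k}/\rho$, where
$\theta/0=+\infty$.

\begin{remark}[Unbounded iterates]
Let $K\subset\ell^2$ be the closed convex hull of $0$ and all the vectors
$g_k,q_k$.  By Lemma~\ref{lem:cones} and \eqref{eq:normal}, normalized SAM
on $f_K$ follows the recursion forever.  It passes the test at every step,
and $f_K(x_k)=D_k-s_k^2/2$ decreases to the minimum value $0$.  Yet
$\norm{x_k}^2\sim\Gamma\log k$.  Such a function exists for every $R>0$.
The proof of Proposition~\ref{prop:clipped} remains valid in $\ell^2$, so on
the same function the clipped rule stays in the ball of radius $R$.
\end{remark}

\subsection{The worst radius and the initial estimate}

\begin{theorem}[A polynomial loss]\label{thm:main-power}
Let $\alpha=1$, $0<\theta<1$ and $T\geq1$, and consider either search.  Let
$J$ be given by \eqref{eq:J}.  For the radius $\rho=RJ^{\sigma/2}$,
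$$
 E_T\geq c\,\frac{LR^2J^\sigma}T.
$$
Consequently, if $\theta\leq1/\sqrt3$, then
$$
 c\,\frac{LR^2J^\sigma}T\leq\sup_{\rho>0}E_T\leq C\,\frac{LR^2J^\sigma}T.
$$
For the reset search, this order is $LR^2\,T^{-1/\sqrt{1+\theta^2}}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:uniform}.  For the lower bound, first
take $K=[0,R/(2T+1)]\subset\R$ and $x_0=R$.  On $f_K$ the first $T$ steps
have zero error, and $\delta_T=R^2/(4T+2)$.  This settles all bounded values
of $J$, so we may assume $8J^{\sigma/2}\leq a\theta J$.

\emph{Step 1: the length of the expansion.}
In the recursion of Section~\ref{sec4}, let $n$ be the first index such that
$R_n>\rho$ or $t_n>\theta J$.  It exists by \eqref{eq:t-rec}.  Put
$\zeta_k=s_k/m_k$ and $\chi_k=R_k/\rho$.  By \eqref{eq:M} and
$a\leq\theta/2$,
\begin{equation}\label{eq:m-R}
 \frac a{1+\chi_k}\leq\frac{m_k}{R_k}\leq a.
\end{equation}
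We have $R_0\leq\rho$ and $t_0=4\rho/m_0\leq8J^{\sigma/2}/a\leq\theta J$.
Hence $n\geq1$ and $R_n\leq2\rho$.

\emph{Step 2: the growth of the distance.}
Let $k<n$, so that $\chi_k\leq1$ and $\zeta_k\leq1/4$.  By \eqref{eq:b} and
\eqref{eq:m-R},
$$
 \frac{\theta\sqrt{1-\zeta_k^2}\sqrt{1-a^2}}{1+\chi_k}
 \leq\frac{\rho b_k}{R_k}\leq2.
$$
The choice of $a$ gives $2a^2=1-1/\mu$ and $2a\sqrt{1-a^2}=\theta/\mu$.
Thus $2a(\theta\sqrt{1-a^2}-a)=\kappa$, and the number
$$
 U_k=2\zeta_k\,\frac{m_k}{R_k}\left(\frac{\rho b_k}{R_k}-\frac{m_k}{R_k}\right)
 \in[0,2\zeta_k]
$$
is at least $\kappa\zeta_k-C\zeta_k(\zeta_k+\chi_k)$.  From
\eqref{eq:R-rec}, \eqref{eq:D-rec} and $b_k\leq2\chi_k$ we obtain
\begin{align*}
 \log\frac{R_{k+1}^2}{R_k^2}&\geq\log(1+U_k)
   \geq\kappa\zeta_k-C\zeta_k(\zeta_k+\chi_k),\\
 \log\frac{D_k}{D_{k+1}}&=-\log\bigl(1-(1+b_k)\zeta_k\bigr)
   \leq\zeta_k+C\zeta_k(\zeta_k+\chi_k).
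\end{align*}
The error terms have a bounded sum.  Indeed, \eqref{eq:s-rec} gives
$\zeta_{k+1}\leq\zeta_k-\zeta_k^2$, so $\sum_k\zeta_k^2\leq1/4$.  Moreover,
\eqref{eq:R-rec} and \eqref{eq:m-R} give
$R_{k+1}-R_k\geq\zeta_km_k^2/(3R_k)\geq a^2\zeta_kR_k/12$, so
$\sum_{k<n}\zeta_k\chi_k\leq24/a^2$.  Since $D_0=m_0^2/4\geq a^2R^2/16$, we
conclude that $R_n^2D_n^\kappa\geq cR^{2\mu}$.  With $\tau_k=R_k^2/D_k$,
this reads
\begin{equation}\label{eq:R-tau}
 R_n^2\geq cR^2\tau_n^\sigma.
\end{equation}

We claim that $R_n\geq c\rho$.  If $R_n\leq\rho$, then
$\theta J<t_n=\rho m_n/D_n\leq\tau_n/\chi_n$.  In this case
\eqref{eq:R-tau} and $\rho^2=R^2J^\sigma$ give
$\chi_n^2\geq c\chi_n^\sigma$, which proves the claim.  We also have
\begin{equation}\label{eq:tau-upper}
 \tau_n\leq8\tau_{n-1}=\frac{8R_{n-1}^2t_{n-1}}{m_{n-1}\rho}
 \leq\frac{16\,\theta J}a\leq\frac{16\,T}a.
\end{equation}

\emph{Step 3: the return.}
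Put $\hat D=aR_n^2/(32T)$.  By \eqref{eq:tau-upper}, $\hat D\leq D_n/2$, and
so $(D_n-\hat D)/s_n^2\geq m_n/(2s_n)\geq2$.  Choose
$$
 j=\left\lceil\frac{D_n-\hat D}{s_n^2}\right\rceil,\qquad
 \hat s^2=\frac{D_n-\hat D}j\in[s_n^2/2,s_n^2].
$$
Then $D_n^2/\hat s^2\leq2m_n^2\leq R_n^2/2$.  Hence $g_{n-1}$ has a turn
$\hat g$ of length $\hat s$, and
$$
 \norm{x_n-j\hat g}^2\geq R_n^2-\frac{D_n^2}{\hat s^2}\geq\frac{R_n^2}2
 \geq(2T+1)\hat D.
$$
Proposition~\ref{prop:example} applies.  On its function, the reset search
accepts the length $\rho$ at every step $k\leq T$.  For the monotone search,
$\rho/s_k\leq\theta J\leq\theta/L_0$ when $k<n$.  The trial with the
estimate $L_0$ therefore has length $\rho$ at these steps, and length at
most $\rho$ afterwards.  It is accepted at every step $k\leq T$, so the
estimate remains $L_0$.  In both cases,
$$
 E_T\geq\frac{\hat D}2\geq c\,\frac{\rho^2}T=c\,\frac{R^2J^\sigma}T,
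$$
as required.
\end{proof}

\section{Conclusion}\label{sec6}

Clipping controls both the relative gradient error and, on convex functions,
the distance to a minimizer.  The test \eqref{eq:test} keeps the first
property but allows the distance to grow.  For normalized SAM with stepsize
$1/L$, in unrestricted dimension, this growth costs the reset search a
factor $\log T$ at a fixed radius.  At the worst radius, it costs the
monotone search a power of $\min\{T,L/L_0\}$.  The relative-error condition
alone thus cannot give the convex guarantee of the clipped rule.

The lower bounds hold for all $\theta\in(0,1)$.  We have matched the leading
constant only for $\theta\leq1/3$, and the exponent $\sigma$ only for
$\theta\leq1/\sqrt3$.  Their values for larger $\theta$ are not determined
here.  The example uses the largest stepsize allowed in \cite{AdlyLe2026}
and a growing dimension.  We prove no corresponding lower bound for
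$hL<1$ or in a fixed finite dimension.

\end{document}
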